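\documentclass[oneside,english,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{claim}[thm]{Claim}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title[Block schedules for Dykstra splitting]{The block schedules for which parallel Dykstra splitting always converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang proved that parallel Dykstra splitting converges without constraint qualifications if the dual variables are $O(\sqrt{n})$ after $n$ cycles. For schedules that use the same blocks in every cycle, we determine exactly when this hypothesis can be dropped: the maximal groups of functions that are updated together must be pairwise disjoint. If two of them overlap, then there is a projection problem in finite dimensions on which the algorithm, started from zero and with a unique minimizer in every subproblem, converges to the wrong point. For general schedules, we show that a growth bound $O(R_n)$ suffices when $\sum_n R_n^{-2}=\infty$, and that this condition is sharp in Hilbert space. The exponent $1/2$ is sharp already in finite dimensions.
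\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Throughout, $X$ is a real Hilbert space. We study the problem
\begin{equation}
(P1)\qquad \alpha:=\min_{x\in X}\ \sum_{i=1}^{r}h_i(x)+g(x),
\end{equation}
where the $h_i:X\to\R\cup\{\infty\}$ are closed convex functions whose domains have a common point, and $g:X\to\R$ is $\mu$-strongly convex with a Lipschitz gradient. We write $x^*$ for the minimizer. Up to sign, the Fenchel dual is
\begin{equation}
(D1)\qquad \inf_{z\in X^r}\ \sum_{i=1}^{r}h_i^*(z_i)+g^*\Big(-\sum_{i=1}^{r}z_i\Big).
\end{equation}
We call $(P1)$ a \emph{projection problem} if $g=\frac12\|\cdot-x_0\|^2$ and each $h_i$ is the indicator function $\delta_{C_i}$ of a closed convex set.

For projection problems, minimizing $(D1)$ over one $z_i$ at a time gives Dykstra's algorithm \cite{Dyk83,Han88,GM89}. Boyle and Dykstra \cite{BD86} showed that its primal iterates converge in norm to $x^*$ whether or not $(D1)$ has a minimizer. Noncyclic orders were treated in \cite{HD97}. For general $h_i$ the method is called Dykstra splitting. Its convergence was proved under a constraint qualification in \cite{Tse93}, and without one in \cite{BC08} for $r=2$ and in \cite{Pang17a} for all $r$ in finite dimensions. A parallel version that tolerates errors is in \cite{CDV11}, and a version with linear maps is analyzed under a relative interior condition in \cite{WP24}.

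Pang \cite{Pang17b} proposed to split $g$ into several copies, so that several blocks of dual variables can be optimized at the same time. This framework contains both Dykstra's algorithm and its product space formulation \cite{Pie84}. The main result \cite[Theorem 4.5]{Pang17b} gives convergence to $x^*$ when $X$ is finite dimensional, $g$ is a multiple of $\|\cdot-x_0\|^2$ split into equal parts, the blocks obey an ordering condition, all subproblems have minimizers, and
\begin{equation}\label{eq:sqrt}
\text{the dual iterate after $n$ cycles has norm }O(\sqrt n).
\end{equation}

Condition \eqref{eq:sqrt} concerns the output of the algorithm, so one needs a way to guarantee it in advance. It is also assumed in \cite[Theorem 2.10]{Pang17a} and in the later distributed version \cite[Theorem 2.14]{Pang19}. It is known to hold if each block contains just one of $h_1,\dots,h_r$ \cite[Remark 4.6]{Pang17b}. The sufficient condition in \cite[Proposition 2.11]{Pang17a} allows $O(\sqrt n)$ larger blocks in the first $n$ cycles, of which only finitely many may contain two extended valued functions. To our knowledge, it has not been decided whether \eqref{eq:sqrt} is needed when larger blocks are used regularly.

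Several failures of block minimization are known. It can stop at a kink of a nonseparable convex function \cite{War63}, it can cycle on a smooth nonconvex function \cite{Pow73}, and it can have bounded nonconvergent iterates on a smooth convex function \cite{BP22}. These examples do not decide the question, which is about the objective values of a convex problem whose nonseparable part is smooth.

\subsection{Contributions of this paper}

We show that the answer depends on how the blocks overlap.

\begin{enumerate}
\item Among the schedules that use the same blocks in every cycle, in any order, we characterize those that converge for all data (Theorem \ref{thm:char}). Apart from a covering condition, the requirement is that the maximal subsets of $\{1,\dots,r\}$ updated together be pairwise disjoint. No hypothesis on the iterates remains.

\item For general schedules, \eqref{eq:sqrt} can be weakened to a bound $O(R_n)$ with $R_n\ge1$ and $\sum_nR_n^{-2}=\infty$ (Theorem \ref{thm:conv}). The same theorem removes the ordering condition of \cite{Pang17b}, and allows infinite dimensions, nonquadratic $g$, unequal weights, and subproblems without minimizers.

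\item Every covering schedule as in (1) whose maximal subsets overlap fails on some projection problem (Theorem \ref{thm:fail}). In $\ell^2$ the dual growth can be $O(R_n)$ for any nondecreasing $R_n$ with $\sum_nR_n^{-2}<\infty$. In finite dimensions it can be $O(n^p)$ for any $p>1/2$. So the condition in (2) is sharp.

\item A proximal term restores convergence for every covering schedule (Proposition \ref{prop:damp}).
\end{enumerate}

Our convergence proof rests on the subsequence argument of \cite{BD86}, in the dual form used in \cite{GM89,Pang17a,Pang17b}. We apply it to sums of dual variables over groups, which can be controlled even when the individual variables cannot. Most of the new work is in the construction of Section \ref{sec:fail}. Standard facts from convex analysis can be found in \cite{BC11}.

\section{Algorithm description}

Let $V=\{1,\dots,r\}$, $J=\{0\}\cup\{r+1,\dots,r+m\}$ and $\cI=V\cup J$, where $m\ge0$. As in \cite{Pang17b}, take weights $\lambda_j>0$, $j\in J$, that sum to $1$, and set $h_j=\lambda_jg$. We call the elements of $J$ \emph{copies}, and put $\lambda=\min_j\lambda_j$. For $K\subset\cI$ and $z\in X^{\cI}$, write
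\[
z_K=\sum_{i\in K}z_i,\qquad h_K=\sum_{i\in K}h_i,\qquad D_K(z)=\sum_{i\in K}h_i^*(z_i).
\]
The objective of $(P1)$ is $h_{\cI}$, and the corresponding dual is
\begin{equation}
(D2)\qquad \inf\{D(z):z\in X^{\cI},\ z_{\cI}=0\},\qquad\text{where }D:=D_{\cI}.
\end{equation}

A \emph{block} is a subset of $\cI$ containing at least one copy. A \emph{schedule} is a sequence of blocks $\{B_t\}_{t\ge1}$ together with a cycle length $W$. The $n$th \emph{cycle} is the set of steps $T_n=\{(n-1)W+1,\dots,nW\}$.

\begin{alg}\label{alg:main}
(Block Dykstra splitting) Fix a schedule and tolerances $\varepsilon_t\ge0$.

\smallskip\noindent
01\quad Choose $z^0\in X^{\cI}$ with $z^0_{\cI}=0$.

\noindent
02\quad For $t=1,2,\dots$

\noindent
03\qquad Keep $z_i^t=z_i^{t-1}$ for $i\notin B_t$.

\noindent
04\qquad Choose $\{z_i^t\}_{i\in B_t}$ feasible, and optimal to within $\varepsilon_t$, for
\begin{equation}\label{eq:sub}
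\inf\{D_{B_t}(z):z_{B_t}=z^{t-1}_{B_t}\}.
\end{equation}
05\quad End for
\end{alg}

The run is \emph{exact} if all $\varepsilon_t$ are zero. Each copy carries an estimate of $x^*$, and the estimate of copy $0$ is the primal iterate:
\begin{equation}\label{eq:primal}
a_j^t:=\nabla h_j^*(z_j^t)\quad(j\in J),\qquad x^t:=a_0^t.
\end{equation}

\begin{assumption}\label{as:cover}
(Covering) For each $n$, the blocks $\{B_t\}_{t\in T_n}$ cover $V$. Moreover, the graph on $J$ that joins two copies when one of these blocks contains both is connected.
\end{assumption}

It follows that every index of $\cI$ lies in some block of each cycle. Connectivity over each cycle is the condition used for time-varying graphs in \cite{Pang19}.

We measure progress by the Fenchel--Young gaps
\[
e_i(x,u):=h_i(x)+h_i^*(u)-\langle x,u\rangle\ge0.
\]
Let $\hat x^t$ be the minimizer of the strongly convex function $h_{B_t}-\langle z^{t-1}_{B_t},\cdot\rangle$.

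\begin{prop}\label{prop:block}
(Duality for one block) The infimum in \eqref{eq:sub} is finite, and at each feasible $z$ the objective exceeds it by exactly $\sum_{i\in B_t}e_i(\hat x^t,z_i)$. A feasible $z$ is a minimizer if and only if there is an $x$ with $z_i\in\partial h_i(x)$ for all $i\in B_t$, and in that case $x=\hat x^t$.
\end{prop}

\begin{proof}
Write $B=B_t$ and $\varphi(\sigma)=\inf\{D_B(z):z_B=\sigma\}$. This function is convex, $\varphi^*=h_B$, and $\varphi\ge h_B^*>-\infty$. Fix $j\in B\cap J$ and points $u_i\in\operatorname{dom}h_i^*$ for $i\in B\setminus\{j\}$. Then $\varphi(\sigma)$ is at most a constant plus $h_j^*(\sigma-\sum_iu_i)$, which is finite and continuous in $\sigma$. So $\varphi$ is continuous, and $\varphi=\varphi^{**}=h_B^*$. For $\sigma=z_B^{t-1}$ we obtain $\varphi(\sigma)=\langle\sigma,\hat x^t\rangle-h_B(\hat x^t)$, which gives the first assertion. For the second, $e_i(x,z_i)=0$ is equivalent to $z_i\in\partial h_i(x)$. If this holds for all $i\in B$, then $\sigma\in\partial h_B(x)$, and so $x=\hat x^t$.
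\end{proof}

In particular, line 4 can always be carried out when $\varepsilon_t>0$.

\section{Parallel Dykstra splitting is a subcase}

In round $w\in\{1,\dots,\bar w\}$ of cycle $n$, the method of \cite[Algorithms 2.1 and 3.2]{Pang17b} selects an outer set $S_{n,w}\subset\cI\setminus\{0\}$ and inner sets $S'_{n,w,j}\subset V\cup\{j\}$ for $j\in J\setminus\{0\}$. These sets are disjoint, and a nonempty $S'_{n,w,j}$ contains $j$. The variable $z_0$ is eliminated through $z_{\cI}=0$. The dual objective is optimized freely over the outer set, and over each inner set with the sum of its variables held fixed.

\begin{prop}\label{prop:sub}
(Reduction to Algorithm \ref{alg:main}) This method is an exact run of Algorithm \ref{alg:main} with $W=\bar w(m+1)$. If it satisfies \cite[Assumption 4.2]{Pang17b}, then Assumption \ref{as:cover} holds.
\end{prop}

\begin{proof}
The outer problem is \eqref{eq:sub} for the block $S_{n,w}\cup\{0\}$, and each inner problem is \eqref{eq:sub} for the block $S'_{n,w,j}$. Steps on disjoint blocks do not interact, so we may list them one after another. We replace each empty inner set by the block $\{0\}$, whose step changes nothing.

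Part (A) of the cited assumption requires every index to be updated in every cycle. If the last update of a copy $j\ne0$ in a cycle is an inner one, part (B) requires an earlier outer update of $j$ in that cycle. Hence every copy shares a block with copy $0$ in every cycle.
\end{proof}

Part (B) also forbids certain updates between the outer and the inner update of $j$. We shall not need this restriction.

\section{Convergence}

The next assumption takes the place of a growth condition. It can be checked before the algorithm is run.

\begin{assumption}\label{as:group}
(Disjoint groups) There is a family of pairwise disjoint nonempty subsets of $V$, called groups, with the following properties.
\begin{itemize}
\item[(A)] If $i\in V$ lies in no group, then $h_i$ is finite and has a Lipschitz gradient.
\item[(B)] No block $B_t$ meets two groups.
\item[(C)] $\sum_{n\in\cN}1/n=\infty$, where $\cN$ is the set of $n$ such that every group is contained in some block of the $n$th cycle.
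\end{itemize}
\end{assumption}

Inside a group, the blocks may overlap in any way.

\subsection{Proof of convergence}

Since $h_j$ is $\lambda\mu$-strongly convex for $j\in J$,
\begin{equation}\label{eq:strong}
e_j(x,u)\ge\tfrac{\lambda\mu}{2}\|x-\nabla h_j^*(u)\|^2.
\end{equation}
If $\nabla h_i$ is $M$-Lipschitz, then $h_i^*$ is $\frac1M$-strongly convex, so
\begin{equation}\label{eq:smooth}
e_i(x,u)\ge\tfrac1{2M}\|u-\nabla h_i(x)\|^2.
\end{equation}
Whenever $z^t_{\cI}=0$, we have
\begin{equation}\label{eq:gap}
\alpha+D(z^t)=\sum_{i\in\cI}e_i(x^*,z_i^t)\overset{\eqref{eq:strong}}{\ge}\tfrac{\lambda\mu}{2}\sum_{j\in J}\|a_j^t-x^*\|^2.
\end{equation}
Our goal is to prove
\begin{equation}\label{eq:goal}
D(z^t)\to-\alpha\quad\text{and}\quad\|a_j^t-x^*\|\to0\ \text{ for all }j\in J.
\end{equation}

\begin{claim}\label{claim:crit}
Let $\{z^t\}$ be a feasible sequence for $(D2)$ such that $D(z^t)$ has a finite limit, and define $a_j^t$ and $x^t$ by \eqref{eq:primal}. Suppose there are a partition $\cK$ of $\cI$, a set $\cN$ of positive integers, and points $p_K^n$ for $K\in\cK$ and $n\in\cN$, such that
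\begin{itemize}
\item[(a)] $\sum_{n\in\cN}\max_K\|p_K^n-x^{nW}\|^2<\infty$,
\item[(b)] $\sum_{i\in K}e_i(p_K^n,z_i^{nW})\to0$ along $\cN$ for each $K$, and
\item[(c)] $\sum_{n\in\cN}\big(1+\sum_K\|z_K^{nW}\|\big)^{-2}=\infty$.
\end{itemize}
Then \eqref{eq:goal} holds.
\end{claim}

\begin{proof}
By (a) and (c), there is a subsequence of $\cN$ along which
\[
\max_K\|p_K^n-x^{nW}\|\Big(1+\sum_K\|z_K^{nW}\|\Big)\to0.
\]
The points $x^{nW}$ are bounded by \eqref{eq:gap}, so we may assume that they converge weakly to some $\bar x$ along this subsequence. Then so does each $p_K^n$. By (b) and $\sum_Kz_K^{nW}=0$,
\[
\sum_Kh_K(p_K^n)+D(z^{nW})=\sum_K\langle p_K^n-x^{nW},z_K^{nW}\rangle+o(1)\to0.
\]
Each $h_K$ is weakly lower semicontinuous, so $\alpha\le h_{\cI}(\bar x)\le-\lim_tD(z^t)$. Now apply \eqref{eq:gap}.
\end{proof}

For a run of Algorithm \ref{alg:main}, define
\[
\Delta_t=\sum_{i\in B_t}e_i(\hat x^t,z_i^{t-1}),\qquad\omega_t=\sqrt{\Delta_t}+\sqrt{\varepsilon_t},
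\]
and let $\gamma_n$ be the diameter of $\{\hat x^t,a_j^{t-1},a_j^t:t\in T_n,\ j\in J\}$.

\begin{thm}\label{thm:conv}
(Convergence) Run Algorithm \ref{alg:main} under Assumption \ref{as:cover}, with $\sum_t\varepsilon_t<\infty$.
\begin{itemize}
\item[(i)] $D(z^t)$ has a finite limit, and $\sum_{t>W}\omega_t^2<\infty$.
\item[(ii)] $\sum_n\gamma_n^2<\infty$.
\item[(iii)] If $\sum_n(1+\|z^{nW}\|)^{-2}=\infty$, then \eqref{eq:goal} holds.
\item[(iv)] If Assumption \ref{as:group} holds, then \eqref{eq:goal} holds, with no condition on $\|z^t\|$.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{Proof of (i):} Every index is updated in the first cycle, so $D(z^t)$ is finite for $t\ge W$. For $t>W$, Proposition \ref{prop:block} gives
\begin{equation}\label{eq:descent}
\sum_{i\in B_t}e_i(\hat x^t,z_i^t)\le\varepsilon_t\quad\text{and}\quad D(z^t)\le D(z^{t-1})-\Delta_t+\varepsilon_t.
\end{equation}
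Since $D(z^t)\ge-\alpha$, both assertions follow.

\textbf{Proof of (ii):} By \eqref{eq:strong} and \eqref{eq:descent},
\begin{equation}\label{eq:link}
\|a_j^{t-1}-\hat x^t\|+\|a_j^t-\hat x^t\|=O(\omega_t)\quad\text{for }j\in B_t\cap J,
\end{equation}
while $a_j^t=a_j^{t-1}$ for the other copies. Every block contains a copy, and the graph in Assumption \ref{as:cover} is connected. So any two points in the definition of $\gamma_n$ are joined by a chain of these relations, of length bounded independently of $n$. Hence $\gamma_n=O(\sum_{t\in T_n}\omega_t)$ for $n\ge2$, and (ii) follows from (i).

\textbf{Proof of (iii):} Let $\cK$ be the partition into singletons. For each $n\ge2$ and $i\in\cI$, let $t$ be the last step of $T_n$ with $i\in B_t$, and set $p_{\{i\}}^n=\hat x^t$. Then $z_i^{nW}=z_i^t$, so $e_i(p^n_{\{i\}},z_i^{nW})\le\varepsilon_t$. This gives (b) of Claim \ref{claim:crit}. Part (ii) gives (a), and the hypothesis gives (c).

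\textbf{Proof of (iv):} Let $\cK$ consist of the groups and the singletons of all remaining indices of $\cI$. The functions of these remaining indices have Lipschitz gradients. By \eqref{eq:smooth} and \eqref{eq:descent}, their dual variables move by $O(\omega_t)$ at step $t>W$. If a group $K$ meets $B_t$, then by (B) the set $B_t\setminus K$ contains only such indices. Since $z_{B_t}$ is preserved, we conclude that
\begin{equation}\label{eq:groupsum}
\|z_K^t-z_K^{t-1}\|=O(\omega_t)\quad\text{for all }K\in\cK.
\end{equation}
By (i) and the Cauchy--Schwarz inequality, $\|z_K^{nW}\|=O(\sqrt n)$. Together with (C), this gives (c) of Claim \ref{claim:crit}.

For $n\in\cN$ with $n\ge2$ and $K\in\cK$, choose $t_K\in T_n$ with $K\subset B_{t_K}$, and set $p_K^n=\hat x^{t_K}$. Part (ii) gives (a). To check (b), put $E_t=\sum_{i\in K}e_i(p_K^n,z_i^t)$. Then $E_{t_K}\le\varepsilon_{t_K}$, and for $t_K<t\le nW$,
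\begin{align*}
E_t-E_{t-1}&=\sum_{i\in K\cap B_t}\big[e_i(\hat x^t,z_i^t)-e_i(\hat x^t,z_i^{t-1})\big]+\langle\hat x^t-p_K^n,z_K^t-z_K^{t-1}\rangle\\
&\le\varepsilon_t+O(\gamma_n\omega_t)
\end{align*}
by \eqref{eq:descent} and \eqref{eq:groupsum}. There are fewer than $W$ such steps, so $E_{nW}\to0$.
\end{proof}

\begin{rem}
(Comparison with \cite{Pang17b}) By Proposition \ref{prop:sub}, part (iii) contains the convergence of the primal iterates and of the dual values in \cite[Theorem 4.5]{Pang17b}. It also allows, for instance, $\|z^{nW}\|=O(\sqrt{n\log n})$. Part (iv) is not a special case of (iii). If one group consists of two indicator functions of the same hyperplane, an exact step on that group can add arbitrarily large opposite normal vectors to their dual variables.
\end{rem}

\subsection{Damped steps}

Adding a proximal term is a classical way to stabilize block minimization; see for example \cite{Aus92}. In our setting it removes every condition except covering.

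\begin{prop}\label{prop:damp}
(Damping) Let $\chi>0$, and suppose Assumption \ref{as:cover} holds. In line 4 of Algorithm \ref{alg:main}, take instead the unique minimizer of
\[
D_{B_t}(z)+\frac\chi2\sum_{i\in B_t}\|z_i-z_i^{t-1}\|^2\quad\text{subject to }z_{B_t}=z_{B_t}^{t-1}.
\]
Then \eqref{eq:goal} holds.
\end{prop}

\begin{proof}
In this proof put $\omega_t=\|z^t-z^{t-1}\|$. For $t>W$ we have $D(z^t)+\frac\chi2\omega_t^2\le D(z^{t-1})<\infty$. So $D(z^t)$ converges, $\sum_t\omega_t^2<\infty$, and $\|z^{nW}\|=O(\sqrt n)$. Use the constraint to eliminate the variable of one copy in $B_t$, whose terms are differentiable. The optimality conditions then give a point, which we now call $\hat x^t$, such that
\[
p_i(t):=\hat x^t-\chi(z_i^t-z_i^{t-1})\in\partial h_i^*(z_i^t)\quad\text{for all }i\in B_t.
\]
For a copy $j\in B_t$ we have $p_j(t)=a_j^t$, and $\nabla h_j^*$ is Lipschitz. Thus \eqref{eq:link} holds, and $\sum_n\gamma_n^2<\infty$ as before. Apply Claim \ref{claim:crit} with singletons and $p_{\{i\}}^n=p_i(t)$, where $t$ is the last step of $T_n$ with $i\in B_t$. The gaps in (b) are zero.
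\end{proof}

\section{Overlapping blocks}\label{sec:fail}

We now turn to schedules that contain the following pattern.

\begin{assumption}\label{as:bad}
(Overlap) There are $c\in V$ and $N\subset V\setminus\{c\}$ with $|N|\ge2$ such that no $B_t$ contains $N\cup\{c\}$, while for each $i\in N$, every cycle has a block containing $(N\cup\{c\})\setminus\{i\}$.
\end{assumption}

\begin{thm}\label{thm:fail}
(Convergence to the wrong point) Fix any weights $\{\lambda_j\}$ and any schedule satisfying Assumptions \ref{as:cover} and \ref{as:bad}. There is a projection problem, with one bounded set and $r-1$ closed subspaces, such that in the exact run from $z^0=0$ every subproblem has a unique minimizer, and $x^t$ converges in norm to a point other than $x^*$. Any one of the following can be required in addition.
\begin{itemize}
\item[(i)] $\dim X=3|N|+1\le3r-2$.
\item[(ii)] $\dim X<\infty$ and $\|z^{nW}\|=O(n^p)$, for a prescribed $p>1/2$.
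\item[(iii)] $X=\ell^2$ and $\|z^{nW}\|=O(R_n)$, for a prescribed nondecreasing positive sequence with $\sum_nR_n^{-2}<\infty$.
\end{itemize}
\end{thm}

\subsection{Proof of Theorem \ref{thm:fail}}

The construction combines two familiar effects: block minimization can stall on a maximum of several terms \cite{War63}, and a convex function can have gradients tending to zero along a sequence that is not minimizing \cite{AC89}. The support function of $C_c$ will be close to a maximum of terms indexed by $N$. No block can lower all of these terms at once. The quadratic term of the dual does allow some progress, but we send the dual iterates to infinity so fast that this progress never closes the gap.

In the proof, $\{R_n\}$ is a nondecreasing positive sequence with $\sum_nR_n^{-2}<\infty$. We call $t$ a \emph{$c$-step} if $c\in B_t$. Note that any $2W$ consecutive steps contain a cycle.

\medskip\noindent
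\textbf{Step 1: The active index.}
Choose $\iota(0)\in N$. If $\{c,\iota(t-1)\}\subset B_t$, call $t$ a \emph{switch} and choose $\iota(t)\in N\setminus B_t$. Otherwise set $\iota(t)=\iota(t-1)$. Then
\begin{equation}\label{eq:frozen}
\iota(t)\notin B_t\quad\text{at every $c$-step }t.
\end{equation}
By Assumption \ref{as:bad}, it follows that $\iota$ takes every value in $N$ during each cycle. Let $\cS$ consist of $0$ and the switches. For $k\in\cS$ and $i\in N$, put
\[
k(t)=\max\{l\in\cS:l\le t\},\qquad\nu(k,i)=\min\{l\in\cS:l\ge k,\ \iota(l)=i\}.
\]
We have $\iota(k(t))=\iota(t)$, and
\begin{equation}\label{eq:window}
t-k(t)\le2W,\qquad\nu(k,i)-k\le2W.
\end{equation}
The value of $\nu(k(t),i)$ can change at step $t$ only if $t$ is a switch with $\iota(t-1)=i$. In particular, it changes only if $\{c,i\}\subset B_t$. We call $k\in\cS$ \emph{initial} if $k=\nu(0,\iota(k))$. Initial elements are at most $2W$.

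\medskip\noindent
\textbf{Step 2: Constants and vectors.}
Let $L=(m+2)W$ and $\kappa=\lambda^L$, and define $\theta\in(0,1)$ by $\theta^{2L}=1-\kappa/2$. Set
\[
\beta_0=1,\qquad\beta_t=\max\{\theta\beta_{t-1},\,R_1/R_{\lceil t/W\rceil}\}.
\]
This sequence is nonincreasing. It is square summable, because $\beta_t^2\le\theta^2\beta_{t-1}^2+R_1^2/R^2_{\lceil t/W\rceil}$. Since $\theta^{2L}\ge\frac12$,
\begin{equation}\label{eq:slow}
\beta_t^2\le2\beta_{t'}^2\quad\text{whenever }t'\le t+L.
\end{equation}
Define a decreasing sequence of \emph{levels} by
\begin{equation}\label{eq:level}
\ell_0=\tfrac18,\qquad\ell_t=(1+66\beta_t^2/\lambda)\,\ell_{t+1}.
\end{equation}
Its limit $\ell_\infty$ is positive. Put
\[
b=\lambda\ell_\infty/8\le\tfrac1{64},\qquad\eta=\sqrt{b/(16W)},\qquad A=1+3/b.
\]

We use a Hilbert space $Y$ and points $\{v_t\}_{t\ge0}\subset Y$ at mutual distance at least $1$, with $1+\|v_t\|^2\le q_t$, chosen in one of two ways:
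\begin{itemize}
\item $Y=\ell^2$, the $v_t$ are orthonormal, and $q_t=2$;
\item $Y=\R^d$, the $v_t$ list $\mathbb Z^d$ in order of nondecreasing norm, and $q_t$ is a suitable constant times $(t+1)^{2/d}$.
\end{itemize}
The sequence $G_t=6Aq_t^2/(\eta\beta_t)$ is nondecreasing, and $G_{t+1}/G_t$ is bounded. In $E=\R\times Y\times\R$, define
\[
u_t=\frac{G_t}{1+\|v_t\|^2}\big(1,v_t,\|v_t\|^2\big),\qquad
f_t=\frac{1+\|v_t\|^2}{G_t}\big(1-A\|v_t\|^2,\,2Av_t,\,-A\big).
\]
Then $\|u_t\|\le G_t$ and $\|f_t\|\le3Aq_t^2/G_t=\eta\beta_t/2$, and
\[
\langle f_l,u_\nu\rangle=\frac{G_\nu}{G_l}\cdot\frac{1+\|v_l\|^2}{1+\|v_\nu\|^2}\big(1-A\|v_l-v_\nu\|^2\big).
\]
For $\nu\ne l$ we have $1+\|v_\nu\|^2\le3\|v_l-v_\nu\|^2(1+\|v_l\|^2)$, and the last factor above is at most $-(A-1)\|v_l-v_\nu\|^2$. Therefore
\begin{equation}\label{eq:pair}
\langle f_l,u_l\rangle=1,\qquad\langle f_l,u_\nu\rangle\le-\frac{G_\nu}{bG_l}\quad(\nu\ne l).
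\end{equation}

\medskip\noindent
\textbf{Step 3: The sets.}
For $k\in\cS$, define $(o_k,w_k)\in\R\times E$ to be $(\ell_k,0)$ if $k$ is initial, and $(0,\ell_ku_k)$ otherwise. By \eqref{eq:window}, there is a constant $H$ such that
\begin{equation}\label{eq:H}
\sum_{i\in N}\big(2\|w_{\nu(k,i)}\|+16W\eta\big)\le\tfrac12HG_k\quad\text{for all }k\in\cS.
\end{equation}
Choose $\rho_k>0$ so small that
\begin{equation}\label{eq:rho}
\rho_kHG_k\le b\beta_k^2\quad\text{and}\quad|N|\rho_k\le\eta\beta_k/2.
\end{equation}
Let $X=\R\times E^N$. We write its points as $(\tau,\xi)$ with $\xi=(\xi_i)_{i\in N}$, and also use $\tau(\cdot)$ and $\xi(\cdot)$ for the coordinate maps. Let $P_k$ be the closed convex set given by
\[
\xi_{\iota(k)}=f_k,\qquad\|\xi_i\|\le\rho_k\ \ (i\ne\iota(k)),\qquad\tau=o_k-\sum_{i\ne\iota(k)}\langle w_{\nu(k,i)},\xi_i\rangle.
\]
Its support function is
\begin{equation}\label{eq:supp}
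\delta_{P_k}^*(s,y)=so_k+\langle f_k,y_{\iota(k)}\rangle+\rho_k\sum_{i\ne\iota(k)}\|y_i-sw_{\nu(k,i)}\|.
\end{equation}
For initial $k$, \eqref{eq:slow} gives $\beta_k^2\ge\frac12$. So $0\le o_k\le\beta_k^2/4$ for all $k$. With \eqref{eq:H} and \eqref{eq:rho}, this gives
\begin{equation}\label{eq:size}
|\tau|\le\beta_k^2/2\quad\text{and}\quad\|\xi\|\le\eta\beta_k\quad\text{on }P_k.
\end{equation}
Our projection problem has $x_0=(1,0)$ and
\[
C_c=\overline{\operatorname{conv}}\Big(\{(b,0)\}\cup\bigcup_{k\in\cS}P_k\Big),\qquad C_i=\{(\tau,\xi):\xi_i=0\}\quad(i\in N),
\]
with $C_i=X$ for the remaining $i\in V$. The point $(b,0)$ lies in all the sets and is closer to $x_0$ than the origin is. Hence $x^*\ne0$.

\medskip\noindent
\textbf{Step 4: A candidate run.}
We define a sequence $\{z^t\}$, and show in Step 7 that it is the exact run. Until then, $\hat x^t$ denotes the point defined below. For this problem, \eqref{eq:primal} reads $z_j^t=\lambda_j(a_j^t-x_0)$. We write $z_c^t=(s^t,(y_i^t)_{i\in N})$ and start from $z^0=0$.

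At step $t$, let $I=B_t\cap N$, let $Q$ be the orthogonal projection that sets $\xi_i$ to zero for $i\in I$, and put
\[
\Lambda=\sum_{j\in B_t\cap J}\lambda_j,\qquad\bar a=\frac1\Lambda\sum_{j\in B_t\cap J}\lambda_ja_j^{t-1}.
\]
If $c\notin B_t$, set $\hat x^t=Q\bar a$. If $c\in B_t$, let $k=k(t)$. The set $P_k\cap QX$ is nonempty by \eqref{eq:frozen}. Let $\hat x^t$ be the projection of $Q(\bar a+z_c^{t-1}/\Lambda)$ onto it, and define $z_c^t$ by
\begin{equation}\label{eq:update}
Qz_c^t=Qz_c^{t-1}+\Lambda(Q\bar a-\hat x^t),\qquad y_i^t=s^tw_{\nu(k,i)}\quad(i\in I).
\end{equation}
In both cases set $a_j^t=\hat x^t$ for $j\in B_t\cap J$. Keep $z_i^t=0$ for $i\in V\setminus(N\cup\{c\})$, and leave the variables outside $B_t$ unchanged. These choices preserve $Qz_{B_t}$. Since $\ker Q$ is the orthogonal sum of the spaces $C_i^\perp$, $i\in I$, there is exactly one choice of $z_i^t\in C_i^\perp$, $i\in I$, that preserves $z_{B_t}$. We make that choice.

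At a $c$-step, $Qz_c^t$ is normal to $P_k\cap QX$ at $\hat x^t$. The support function of $P_k\cap QX$ is \eqref{eq:supp} without the terms $i\in I$, and those terms vanish at $z_c^t$. Therefore
\begin{equation}\label{eq:normal}
\langle z_c^t,\hat x^t\rangle=\delta^*_{P_{k(t)}}(z_c^t)\quad\text{at every $c$-step }t.
\end{equation}

\medskip\noindent
\textbf{Step 5: Estimates on the candidate run.}
Let $\psi(\tau,\xi)=\max\{|\tau|,\|\xi\|^2/\eta^2\}$. This function is convex, and the projections $Q$ do not increase it. We first show that
\begin{equation}\label{eq:decay}
\psi(a_j^t)\le8\beta_t^2\quad\text{for all }t\ge0\text{ and }j\in J.
\end{equation}
Suppose that $T$ is a multiple of $L$ and that $\psi(a_j^T)\le M:=4\beta_T^2$ for all $j$. This is true for $T=0$. For $t>T$, \eqref{eq:window}, \eqref{eq:slow} and \eqref{eq:size} give $\psi\le M/2$ on $P_{k(t)}$.

Call $M-\psi(a_j^t)$ the slack of copy $j$. A $c$-step leaves every copy in its block with slack at least $M/2$. Any other step leaves them with at least the weighted average of their previous slacks. So the slacks stay nonnegative, and this average is at least $\lambda$ times the largest slack in the block. Let $J_t$ be the set of copies with slack at least $\lambda^{t-T}M/2$ at time $t$. Then $J_{t-1}\subset J_t$, and $B_t\cap J\subset J_t$ whenever $B_t$ contains $c$ or meets $J_{t-1}$. Thus $J_t$ is nonempty after one cycle. By Assumption \ref{as:cover}, it gains an element in each further cycle until it equals $J$. Hence
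\[
\psi(a_j^{T+L})\le(1-\kappa/2)M=4\theta^{2L}\beta_T^2\le4\beta_{T+L}^2.
\]
By induction the supposition holds for every multiple $T$ of $L$. For $T\le t\le T+L$ we have $\psi(a_j^t)\le4\beta_T^2\le8\beta_t^2$, which proves \eqref{eq:decay}.

Next, the first coordinate of $z^t_{\cI}=0$ gives $s^t=1-\sum_j\lambda_j\tau(a_j^t)$. We always have $|\tau(a_j^t)|\le1$. At a $c$-step, at least one copy has $\tau(a_j^t)\le\frac12$ by \eqref{eq:size}. Hence
\begin{equation}\label{eq:s}
\lambda/2\le s^t\le2\quad\text{at every $c$-step }t.
\end{equation}

For the rest of this step and the next, fix a $c$-step $t$ and let $k=k(t)$. By \eqref{eq:slow} and \eqref{eq:decay}, all times $t'\ge0$ in $[t-2W,t]$ satisfy
\begin{equation}\label{eq:recent}
|s^{t'}-1|\le16\beta_k^2\quad\text{and}\quad\|\xi(a_j^{t'})\|\le4\eta\beta_k.
\end{equation}
We claim that for each $i\in N$ there is a $c$-step $t_i\in[t-2W,t]$ with
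\begin{equation}\label{eq:track}
\|y_i^t-s^{t_i}w_{\nu(k,i)}\|\le16W\eta\beta_k.
\end{equation}
Let $t'$ be the last step up to $t$ whose block contains $\{c,i\}$, with $t'=0$ if there is none. Since $|N|\ge2$, every cycle has such a step, so $t-t'\le2W$. By Step 1, $\nu(k(t'),i)=\nu(k,i)$. If $t'>0$, take $t_i=t'$. If $t'=0$, then $\nu(k,i)$ is initial, so $w_{\nu(k,i)}=0=y_i^0$, and we take $t_i=t$. In both cases $y_i^{t'}=s^{t_i}w_{\nu(k,i)}$. By \eqref{eq:update} and \eqref{eq:recent}, each later step up to $t$ moves $y_i$ by at most $8\eta\beta_k$. This proves \eqref{eq:track}.

\medskip\noindent
\textbf{Step 6: Only $P_k$ is active at $z_c^t$.}
For $l\in\cS$, write $i=\iota(l)$ and $\nu=\nu(k,i)$, and put
\[
\Phi_l=s^to_l+s^{t_i}\langle f_l,w_\nu\rangle.
\]
By \eqref{eq:track} and $16W\eta^2=b$, the first two terms of $\delta^*_{P_l}(z_c^t)$ in \eqref{eq:supp} differ from $\Phi_l$ by at most $b\beta_k\beta_l$. By \eqref{eq:H}, \eqref{eq:s} and \eqref{eq:track}, the last term lies between $0$ and $\rho_lH\max\{G_k,G_l\}$. With \eqref{eq:rho}, we get
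\begin{equation}\label{eq:err}
-b\beta_k\beta_l\le\delta^*_{P_l}(z_c^t)-\Phi_l\le b\beta_k\beta_l+b\beta_l^2\max\{1,G_k/G_l\}.
\end{equation}

If $l=\nu$, then $\Phi_l=s'\ell_l$, where $s'=s^t$ if $l$ is initial and $s'=s^{t_i}$ otherwise. This applies to $l=k$, and we write $\Phi_k=s''\ell_k$. By \eqref{eq:s}, $\Phi_k\ge\lambda\ell_\infty/2=4b$. Thus
\[
\delta^*_{P_k}(z_c^t)\ge\Phi_k-b\beta_k^2\ge3b.
\]
Each $l\ne k$ falls under one of three cases.

\emph{Case $l=\nu>k$.} By \eqref{eq:level}, \eqref{eq:s} and \eqref{eq:recent},
\[
\Phi_k-\Phi_l\ge\ell_{k+1}\big(s''-s'+66s''\beta_k^2/\lambda\big)\ge\ell_{k+1}(33-32)\beta_k^2\ge8b\beta_k^2.
\]
By \eqref{eq:err}, $\delta^*_{P_k}(z_c^t)-\delta^*_{P_l}(z_c^t)\ge5b\beta_k^2$.

\emph{Case $l>\nu$.} Here $l$ is not initial, so $o_l=0$, and $\Phi_l\le0$ by \eqref{eq:pair}. Since $l>k$, \eqref{eq:err} gives $\delta^*_{P_l}(z_c^t)\le2b$.

\emph{Case $l<\nu$.} Here $\nu$ is not initial, so $w_\nu=\ell_\nu u_\nu$. By \eqref{eq:pair} and \eqref{eq:s}, $\Phi_l\le\frac14-4G_\nu/G_l$. Since $G_\nu\ge\max\{G_k,G_l\}$, \eqref{eq:err} gives
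\[
\delta^*_{P_l}(z_c^t)\le\tfrac14+b-(4-b)G_\nu/G_l<0.
\]

Finally, $\langle z_c^t,(b,0)\rangle\le2b$. So at $z_c^t$, the support function of $P_k$ exceeds those of all the other sets generating $C_c$ by at least $b\beta_k^2$. These sets lie in a common ball, so their support functions have a common Lipschitz constant. We conclude that
\begin{equation}\label{eq:local}
\delta^*_{C_c}=\delta^*_{P_k}\quad\text{in a neighborhood of }z_c^t.
\end{equation}

\medskip\noindent
\textbf{Step 7: The candidate is the only exact run.}
For $i\in B_t\setminus\{c\}$, we have $z_i^t\in\partial h_i(\hat x^t)$ by construction. At a $c$-step, $\hat x^t\in P_{k(t)}\subset C_c$, and \eqref{eq:normal} and \eqref{eq:local} give $z_c^t\in\partial\delta_{C_c}(\hat x^t)$. By Proposition \ref{prop:block}, $z^t$ solves \eqref{eq:sub}.

Let $z'$ be any minimizer of \eqref{eq:sub}. The same proposition gives $z_i'\in\partial h_i(\hat x^t)$ for $i\in B_t$. Thus $z'_i\in C_i^\perp$ for $i\in I$, and $z_i'=z_i^t$ for $i\in B_t\setminus(I\cup\{c\})$. If $c\notin B_t$, the constraint in \eqref{eq:sub} determines the remaining variables.

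If $c\in B_t$, the constraint gives $Qz_c'=Qz_c^t$. Every point of the segment $[z_c^t,z_c']$ is normal to $C_c$ at $\hat x^t\in QX$. So on this segment $\delta^*_{C_c}=\langle\cdot,\hat x^t\rangle$ is constant. But by \eqref{eq:supp}, \eqref{eq:update} and \eqref{eq:local}, every small nonzero change of $(y_i^t)_{i\in I}$ strictly increases $\delta^*_{C_c}$. Hence $z_c'=z_c^t$, and again the constraint determines the remaining variables. The minimizer is therefore unique.

\medskip\noindent
\textbf{Step 8: The limit and the growth.}
By \eqref{eq:decay}, $x^t\to0\ne x^*$. The variable $z_c^t$ changes only at $c$-steps, so $\|z_c^t\|=O(G_t)$ by \eqref{eq:H}, \eqref{eq:s} and \eqref{eq:track}. The $z_j^t$, $j\in J$, are bounded. The $z_i^t$, $i\in N$, are mutually orthogonal with sum $-z_c^t-z_J^t$. Since $\beta_{nW}\ge R_1/R_n$, we obtain
\[
\|z^{nW}\|=O(G_{nW})=O(q_{nW}^2R_n).
\]
The choice $Y=\ell^2$ proves (iii). For (ii), take $Y=\R^d$ with $4/d<p-\frac12$, and $R_n=n^{p-4/d}$. For (i), take $Y=\R$ and $R_n=n$. \qed

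\begin{rem}
(Scope of the construction) For indicator functions, multiplying $g$ by a positive constant rescales the dual iterates and leaves the primal iterates unchanged. So Theorem \ref{thm:fail} also applies with the normalization $g=\frac{m+1}2\|\cdot-x_0\|^2$ of \cite{Pang17b}.

For a schedule as in Theorem \ref{thm:fail} and a nondecreasing positive sequence $\{R_n\}$, Theorems \ref{thm:conv}(iii) and \ref{thm:fail}(iii) show that the bound $\|z^{nW}\|=O(R_n)$ guarantees convergence in Hilbert space if and only if $\sum_nR_n^{-2}=\infty$. In finite dimensions we have shown only that the exponent $1/2$ is sharp, using a dimension that depends on $p$. We do not determine the threshold in a fixed dimension.
\end{rem}

\subsection{The schedules that always converge}

Call a schedule \emph{stationary} if the family $\{B_t:t\in T_n\}$ does not depend on $n$. The order of the blocks may still change from cycle to cycle. The sets $B_t\cap V$ are the \emph{traces} of the schedule, and a trace is \emph{maximal} if no other trace strictly contains it.

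\begin{thm}\label{thm:char}
(Characterization) Fix the weights and a stationary schedule. The following are equivalent.
\begin{itemize}
\item[(i)] For every problem $(P1)$, every run of Algorithm \ref{alg:main} with $\sum_t\varepsilon_t<\infty$ satisfies \eqref{eq:goal}.
\item[(ii)] For every projection problem with $\dim X\le3r-2$, every exact run satisfies $x^t\to x^*$.
\item[(iii)] Assumption \ref{as:cover} holds, and distinct maximal traces are disjoint.
\end{itemize}
\end{thm}

\begin{proof}
Clearly (i) implies (ii). If (iii) holds, the maximal traces partition $V$, and every trace lies in one of them. With these sets as groups, Assumption \ref{as:group} holds with every $n$ in $\cN$. Theorem \ref{thm:conv}(iv) then gives (i).

Now suppose (ii) holds. If some $i\in V$ lies in no block, take $X=\R$, $x_0=1$, $C_i=\{0\}$, and all other sets equal to $\R$. Then $z^t\equiv0$ is an exact run with $x^t=1\ne x^*$. If the graph on $J$ is disconnected, take $x_0=0$ and all sets equal to $X=\R$. Start with $z_i^0=0$ for $i\in V$. Let $a_j^0=1$ on the component of copy $0$, and give the other copies the common value for which $\sum_j\lambda_ja_j^0=0$. The exact run is constant, and again $x^t=1\ne x^*$. So Assumption \ref{as:cover} holds.

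Suppose that distinct maximal traces $K$ and $K'$ share an index $c$. No block contains $K\cup K'$. Choose a minimal $N\subset(K\cup K')\setminus\{c\}$ such that no block contains $N\cup\{c\}$. Every index of $K\cup K'$ shares a block with $c$, so $|N|\ge2$. Minimality and stationarity give Assumption \ref{as:bad}. Theorem \ref{thm:fail}(i) now contradicts (ii).
\end{proof}

We end with three examples. Let $r=3$ and $m=0$. Alternating between the blocks $\{0,1,2\}$ and $\{0,3\}$ converges for every problem. If the second block is enlarged to $\{0,2,3\}$, the algorithm converges to the wrong point on a projection problem in $\R^7$. Thus enlarging a block can destroy convergence, although it can only improve the dual value reached in that single step. This example meets all the hypotheses of \cite[Theorem 4.5]{Pang17b} except \eqref{eq:sqrt}.

Next, let $r=5$ and $m=0$, and use the traces $\{1,2\}$, $\{2,3\}$, $\{1,2,3\}$ and $\{4,5\}$ in every cycle. The first two overlap, but the maximal traces are disjoint, so this schedule converges for every problem and in every order.

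Finally, the parallel example in \cite[Subsection 4.2]{Pang17b} has $r=m=2$ and the blocks $\{0,3\}$, $\{0,1\}$, $\{0,2\}$, $\{1,3\}$, $\{0,4\}$ and $\{2,3\}$. It is reindexed there in order to meet the ordering condition. It satisfies Assumption \ref{as:cover} and its maximal traces are $\{1\}$ and $\{2\}$, so Theorem \ref{thm:char} applies to these blocks in any order.

\end{document}
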